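# LIMITS TO MAXIMUM LIKELIHOOD ESTIMATION OF SPATIAL PATTERNS WITH ESTIMATED LOCATION

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $\mathbb R^k$ whose density $f$ has its modal regions in a complete σ-lattice $\mathscr L$, known up to a rigid motion. Sager (1982) showed that the maximum likelihood estimate of $f$, computed after the motion has been consistently estimated, is consistent if $\mathscr L$ is an $F$-uniformity class. We determine how far this can be improved, assuming that the estimate exists and is measurable and that the residuals have absolutely continuous laws. If $f$ is continuous $F$-almost everywhere, $L_1$ consistency holds for every strongly consistent estimate of the motion if and only if, after one null set is deleted, no member of $\mathscr L$ gains probability by being closed. For Sager's pointwise conclusion to hold at all densities, uniformity is necessary apart from a null set. Finally, consider nested isopleths whose $\delta$-neighborhoods have volume $O((\log 1/\delta)^{-a})$, Lipschitz densities of bounded support, and motions estimated to within $n^{-1/3}$. The worst-case $L_1$ risk of the estimate then has exact order $n^{-1/3}$, $n^{-1/3}(\log n)^{2/3}$ or $n^{-a/(a+2)}$, according as $a>1$, $a=1$ or $a<1$.

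*Key words and phrases.* Density estimation, isopleth, σ-lattice, $P$-uniformity, estimated location, inconsistency, rate of convergence.

**1. Introduction.** Let $f$ be the density of a distribution $F$ on $\mathbb R^k$, and suppose that its modal regions $\{f\ge\lambda\}$ belong to a class $\mathscr L$ whose position is unknown. A cartographer may know, for instance, the shapes in which a pollutant spreads without knowing its source. Sager (1982) proposed estimating the position, moving $\mathscr L$ there, and maximizing the likelihood. He proved that any strongly consistent estimate of position will serve if $\mathscr L$ is a σ-lattice and an $F$-uniformity class. He remarked that uniformity is more than his proof needs, but doubted that much could be gained by relaxing it. For nested ellipses he also suggested that the univariate rate $n^{-1/3}$ should carry over.

At first sight uniformity seems far too strong. It guards against every perturbation of $F$ that is small in the weak topology, including separate displacements of all $n$ observations, whereas an estimate of location displaces them all by one vector. We show that, at a boundary of positive probability, one vector suffices to carry all the observations across.

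This yields two kinds of result. In Section 3 we prove that uniformity is necessary, apart from a null set, for Sager's conclusion to hold at all densities. For $L_1$ consistency at an almost everywhere continuous density, exactly one half of the condition is needed: "spikes" of positive probability are fatal and "tunnels" are harmless. In Section 4 we find how thin nested isopleths must be for the cube-root rate to survive at Lipschitz densities, and the exact worst-case rate when they are thicker. The lower bounds concern Sager's procedure with an unfavorable estimate of location; they are not minimax bounds over all procedures. Theorem 3.8 gives conditions under which maximizing the likelihood over location is itself unfavorable.

For a fixed lattice the estimate goes back to Robertson (1967). Polonik (1995, 1998) identified its modal regions as maximizers of excess mass and derived consistency and rates by empirical process methods. Gao and Wellner (2007) obtained rates for the coordinatewise order. With unknown position, Birgé (1997) treated univariate unimodal densities, and Xu and Samworth (2021) treated log-concave densities with homothetic contours. Van der Vaart and Wellner (2007) gave general sufficient conditions for inserting an estimated parameter into an empirical process. We know of no earlier converse to Sager's theorem, or lower bound on the loss caused by the thickness of the isopleths. Uniformity classes were characterized by Billingsley and Topsøe (1967) and Topsøe (1967). The nearest antecedent of our method is Talagrand (1982), who connected the measurability of the translates of a single function with its Riemann measurability.

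DEFINITION 1. A *complete σ-lattice* is a class $\mathscr L$ of Lebesgue sets, including $\emptyset$ and $\mathbb R^k$, that is stable under all unions and intersections. A function $g$ is *$\mathscr L$-measurable* if every set $\{g\ge\lambda\}$ is a member.

DEFINITION 2. Let $N$ be a Borel set of Lebesgue measure zero. We call $\mathscr L$ an *$F$-uniformity class off $N$* if $\sup_{L\in\mathscr L}|Q_n(L)-F(L)|\to0$ whenever $Q_n\Rightarrow F$ and $Q_n(N)=0$. (Outer measure is meant where needed.) Sager's hypothesis is the case $N=\emptyset$.

**2. The general framework.** Write $\mu$ for Lebesgue measure. Let $\mathscr L$ be a complete σ-lattice and $L(x)$ its smallest member containing $x$. To ensure that the estimate is measurable and exists, we assume throughout that

$$\{(x,y);\,y\in L(x)\}\text{ is a Borel set, and }0<\mu(L(x))<\infty\text{ for almost every }x.\tag{2.1}$$

Let $P$ be a finitely supported probability whose atoms $y$ satisfy $0<\mu(L(y))<\infty$.

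(2.2) PROBLEM. Find the $\mathscr L$-measurable density $g$ for which $\int\log g\,dP$ is greatest.

The solution is known (Robertson, 1967; Sager, 1982). We recall it in the form given by Polonik (1998).

*Solution.* For $\lambda>0$ put $H_\lambda=P-\lambda\mu$. Replacing a member $L$ by the union of the $L(y)$, over the atoms $y\in L$, does not decrease $H_\lambda$. So $H_\lambda$ attains its maximum over $\mathscr L$ among finitely many such unions. Since $H_\lambda(A\cup B)+H_\lambda(A\cap B)=H_\lambda(A)+H_\lambda(B)$, there is a largest maximizing union $U_\lambda$. For $\lambda<\lambda'$ we have $H_\lambda(U_{\lambda'}-U_\lambda)\ge H_{\lambda'}(U_{\lambda'}-U_\lambda)\ge0$, so $U_{\lambda'}\subset U_\lambda$.

Let $g_P(x)=\sup\{\lambda;\,x\in U_\lambda\}$, with $\sup\emptyset=0$. This is a simple function, positive at every atom. By continuity in $\lambda$, both $\{g_P>\lambda\}$ and $\{g_P\ge\lambda\}$ maximize $H_\lambda$. The identity

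$$\int\log g\,dP-\int g\,d\mu=\int_0^\infty\{H_\lambda(g>\lambda)-1(\lambda<1)\}\frac{d\lambda}\lambda$$

shows that $g_P$ maximizes the left side over all integrable $\mathscr L$-measurable $g\ge0$. By scaling it is a density, and so it solves (2.2). Strict concavity fixes the values of any solution at the atoms. Hence any solution dominates $g_P$ and equals it almost everywhere. □

Compare $H_\lambda$ on $\{g_P>\lambda\}$ and on $\{g_P>\lambda\}\cup(L\cap\{g_P\ge\lambda\})$, and sum over the values $\lambda$ of $g_P$. This gives the familiar relations

$$P(L)\le\int_Lg_P\,d\mu\quad(L\in\mathscr L),\qquad P(g_P=\lambda)=\lambda\mu(g_P=\lambda)\quad(\lambda>0).\tag{2.3}$$

**3. Necessary and sufficient conditions for consistency of the MLE.** As in Sager (1982), we choose coordinates in which $f$ is $\mathscr L$-measurable. An estimate of position is described by its error $e_n$, a rigid motion depending measurably on the sample. It is *consistent* if $e_n$ tends almost surely to the identity. It is a *location estimate* if $e_n$ is a translation, which we identify with a vector. We use the following notation.

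| | |
|---|---|
| $F_n$ | the empirical measure of the $X_i$ |
| $P_n$ | the empirical measure of the residuals $e_n^{-1}X_i$ |
| $\hat f_n$ | the mle $g_{P_n}\circ e_n^{-1}$ |
| $d(g)$ | the error $\frac12\int\lvert g-f\rvert\,d\mu=\int(f-g)^+d\mu$ of a density $g$ |
| $\bar A$, $A^\delta$ | the closure and the open $\delta$-neighborhood of $A$ |
| $A^*$ | the closed set of points all of whose neighborhoods meet $A$ in positive measure |
| $\nu$ | the standard normal distribution on $\mathbb R^k$ |
| $L^{[\eta]}$ | the union of all members $L'$ with $\nu(L'-L)\le\eta$, itself a member |

Call $e_n$ *nonsingular* if each residual has an absolutely continuous law. Examples are the sample mean, for $n\ge2$, and every estimate with countably many values. By (2.1), the mle then exists almost surely. If $e_n$ is also consistent, then almost surely $P_n\Rightarrow F$ and $d(\hat f_n)-d(g_{P_n})\to0$, since rigid motions act continuously on $L_1$.

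The governing quantity is the *spike mass*

$$\beta=\inf_{\mu(N)=0}\ \sup_{L\in\mathscr L}F(\overline{L-N}-L).$$

The infimum is attained, by a countable union of null sets.

Three lemmas are needed; their proofs are deferred to the Appendix. The first shows that the lattice property turns a bound for individual sets into a uniform one.

LEMMA 3.1. *Let $\mathscr A$ be a class of measurable sets closed under finite intersections and countable unions, and let $b=\sup_{A\in\mathscr A}F(\bar A-A)$. If $Q_n\Rightarrow F$, then $\limsup_n\sup_{A\in\mathscr A}[Q_n(\bar A)-F(A)]\le2b$.*

The second is in the spirit of Talagrand (1982) and rests on the classical convolution proof of Steinhaus's theorem.

LEMMA 3.2. *Let $B_1,\dots,B_p$ be measurable and $\delta>0$. There is a sequence of vectors of length less than $\delta$ such that, for almost every $(y_1,\dots,y_p)\in B_1^*\times\dots\times B_p^*$, some term $t$ satisfies $y_i-t\in B_i$ for all $i$.*

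LEMMA 3.3. *There is a null set $N_0$, depending only on $\mathscr L$, such that $\overline{L-N_0}\subset(L^{[\eta]})^*$ for all $L\in\mathscr L$ and $\eta>0$.*

THEOREM 3.4. *Let $L\in\mathscr L$. Every consistent location estimate can be changed by less than $\exp(-\sqrt n)$, without knowledge of $f$ or of the true location, into a nonsingular one for which, almost surely,*

$$\liminf d(\hat f_n)\ \ge\ \liminf\sup_{L'\in\mathscr L}[P_n(L')-F(L')]\ \ge\ F(\overline{L-N_0}-L).\tag{3.1}$$

*In particular, the limiting error can be made to exceed any number less than $\beta$.*

PROOF. The first inequality follows from (2.3). For the second, put $K=\overline{L-N_0}$. Round the given estimate to a cubic grid of mesh $k^{-1/2}\exp(-\sqrt n)$, and let $u_n$ be the error after rounding. Then $u_n\to0$, and $u_n$ has $\exp\{O(\sqrt n)\}$ possible values in the unit ball. Hoeffding's inequality and the Borel–Cantelli lemma give $F_n(K+u_n)-F(K+u_n)\to0$. Therefore $F_n(K+u_n)\to F(K)$ almost surely.

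Because $u_n$ has countably many values, the residuals $X_i-u_n$ have an absolutely continuous joint law. By Lemmas 3.3 and 3.2, almost surely one vector $t_n$, with $|t_n|<\frac12\exp(-\sqrt n)$, moves all those lying in $K$ into $L^{[1/n^2]}$. Take the first such vector in the sequence of Lemma 3.2, with $p$ the number of residuals in $K$. Put $e_n=u_n+t_n$. This has countably many values, and $t_n$ is computed from the observable residuals.

Each of the moved residuals lies in a member $L'$ with $\nu(L'-L)\le n^{-2}$. The union $L_n$ of these members satisfies

$$P_n(L_n)\ge F_n(K+u_n),\qquad\nu(L_n-L)\le1/n.\tag{3.2}$$

As $F\ll\nu$, we have $\limsup F(L_n)\le F(L)$. Finally, $F(K)-F(L)=F(K-L)$. □

The matching positive result combines Lemma 3.1 with the excess mass argument of Polonik (1995).

THEOREM 3.5. *Let $f$ be continuous at $F$-almost every point, and let $e_n$ be consistent and nonsingular. Then almost surely, for every $M>0$ and every set $S$ of finite measure,*

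$$\limsup d(\hat f_n)\le2\{\beta M\mu(S)\}^{1/2}+F(S^c)+\int(f-M)^+d\mu.$$

PROOF. Let $N$ attain the infimum defining $\beta$. Work on the event that $P_n\Rightarrow F$ and that, for all $n$, $P_n(N)=0$ and $g_n=g_{P_n}$ exists. Lemma 3.1, applied to $\{L-N;\,L\in\mathscr L\}$, gives $\limsup\sup_L[P_n(L)-F(L)]\le2\beta$.

Fix $\lambda>0$ and put $A=\{f>\lambda\}$ and $U=\{g_n>\lambda\}$. Since $F$-almost every point of $A$ is interior, $\liminf P_n(A)\ge F(A)$. Since $U$ maximizes $P_n-\lambda\mu$,

$$\int_{A-U}(f-\lambda)\,d\mu\le(F-\lambda\mu)(A)-(F-\lambda\mu)(U)\le[F(A)-P_n(A)]+[P_n(U)-F(U)].$$

Thus the left side, which is at most 1, has upper limit at most $2\beta$. Its integral over $0<\lambda<M$ is at least $\frac12\int\{(f\wedge M-g_n)^+\}^2d\mu$. By Fatou's lemma,

$$\limsup\int\{(f\wedge M-g_n)^+\}^2d\mu\le4\beta M.$$

Now apply the Cauchy–Schwarz inequality on $S$. □

COROLLARY 3.6. *Let $f$ be continuous at $F$-almost every point. Then $d(\hat f_n)\to0$ almost surely for every consistent nonsingular $e_n$ if and only if $\beta=0$. The same is true if only location estimates are allowed.*

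In an $F$-uniformity class every boundary is $F$-null (Billingsley and Topsøe, 1967). This implies both $\beta=0$ and the continuity assumed above. Example 5.2 shows that the converse fails.

Sager suggested that little would be gained by assuming, in place of uniformity, the convergence in his Lemma 3.2, which corresponds to (c) below. Apart from a null set, nothing is gained, and no other hypothesis would do better for his conclusion at all densities. Say that *Sager's conclusion holds at $f$* if there is an $F$-null set such that, for each $x$ outside it, $\hat f_n(x)\to f(x)$ almost surely for every consistent nonsingular location estimate. This is contained in the assertion of his Corollary 3.8.

THEOREM 3.7. *For a given $\mathscr L$-measurable density, the following are equivalent.*

(a) *For some null set $N$, every member has $F$-null boundary relative to $\mathbb R^k-N$.*

(b) *For some null set $N$, $\mathscr L$ is an $F$-uniformity class off $N$.*

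(c) *For every consistent nonsingular location estimate, $\sup_L|P_n(L)-F(L)|\to0$ almost surely.*

*If Sager's conclusion holds at each density that is uniform on a member of $\mathscr L$, then* (a)–(c) *hold for every $\mathscr L$-measurable density.*

PROOF. Statement (a) says that the spike mass vanishes both for $\mathscr L$ and for the lattice of complements. Lemma 3.1, applied to the sets $L-N$ and to the sets $L^c-N$, then gives (b) with the same $N$. Clearly (b) implies (c). The second inequality of (3.1) used only the completeness of the lattice. It therefore applies also to the complements, and (c) implies (a).

Now assume Sager's conclusion at the uniform densities. At each of them, Fubini's theorem and dominated convergence give $d(\hat f_n)\to0$ almost surely. By Theorem 3.4, every set $\overline{L-N_0}-L$ meets every member of finite measure in a null set.

Next let $f$ be uniform on a member $A$, and let $x\in A$ not be an interior point. Choose nonrandom $e_n\to0$ with $x-e_n\notin A$ and $\mu\{A-(A+e_n)\}\le n^{-3}$. By the Borel–Cantelli lemma, eventually all residuals lie in $A$. Then $g_{P_n}$ vanishes off $A$, so $\hat f_n(x)=0\ne f(x)$. Hence almost every point of a member of finite measure is interior.

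For an arbitrary $\mathscr L$-measurable density $f$, apply these two facts to $\{f>1/j\}$ and $L\cap\{f>1/j\}$, respectively. Letting $j\to\infty$ gives (a) with $N=N_0$. □

The harmful translations need not be chosen on purpose. Let $\ell_n(e)$ be the average log-likelihood of the mle for the lattice moved by $e$, or $-\infty$ if there is no mle. We keep it bounded above by requiring modal regions to have a minimum size, as Wegman (1970) did on the line.

THEOREM 3.8. *Suppose that $\mu(L(x))\ge m_0>0$ for all $x$, that $f$ is continuous $F$-almost everywhere with $\int f\log f>-\infty$, and that $\beta>0$. If $\ell_n(e_n)\ge\sup_{|t|<\delta_n}\ell_n(t)-o(1)$ almost surely for some $\delta_n>0$, then $\liminf d(\hat f_n)>0$ almost surely.*

PROOF. Choose $L$ with $p=F(\overline{L-N_0})>q=F(L)$. Repeat the construction leading to (3.2) with $u_n=0$. The vector $t_n$ can be taken arbitrarily short, and $f$ is almost surely positive and continuous at each $X_i$. So we may require $|t_n|<\delta_n$ and $\log f(X_i-t_n)\ge\log f(X_i)-1/n$ for all $i$.

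For $s>0$ the density $f\cdot(1+s1_{L_n})/\{1+sF(L_n)\}$ is $\mathscr L$-measurable. Hence

$$\liminf\ell_n(t_n)\ge\int f\log f+p\log(1+s)-\log(1+sq),$$

which exceeds $\int f\log f$ when $s$ is small. By (2.3), $\ell_n(e_n)=\int\hat f_n\log\hat f_n$. Every $\mathscr L$-measurable density is at most $1/m_0$. If $\hat f_n\to f$ in $L_1$ along a subsequence, Fatou's lemma applied to $-\hat f_n\log(m_0\hat f_n)\ge0$ would give $\limsup\ell_n(e_n)\le\int f\log f$ along it. This is a contradiction. □

**4. Rates of convergence for nested isopleths.** Let $V:\mathbb R^k\to[0,\infty)$ be a Borel function with $\mu(V\le v)=v$. Let $\mathscr L$ consist of the sets $\{V<v\}$ and $\{V\le v\}$, $0\le v\le\infty$, and let $f=h(V)$ with $h$ nonincreasing. Then $g_{P_n}=\hat h(V)$, where $\hat h$ is the left-continuous Grenander estimate computed from the values of $V$ at the residuals. By (2.3), if $w=0$ or $w$ is a jump of $\hat h$, then

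$$\int_w^z\hat h\ \ge\ P_n(w<V\le z)\qquad(z>w).\tag{4.1}$$

Put $\partial_\delta A=A^\delta\cap(A^c)^\delta$. Let $\mathscr C(a,C)$ be the class of pairs $(V,f)$ such that $f$ is $C$-Lipschitz, $f$ vanishes outside $D=\{|x|\le C\}$, and

$$\mu(\partial_\delta\{V\le v\})\le C(\log1/\delta)^{-a}\qquad\text{for }v\le\mu(f>0),\ 0<\delta\le\tfrac12.\tag{4.2}$$

This is a quantitative form of uniformity. Measure the distance between two motions $e,e'$ by $\max_{x\in D}|e^{-1}x-e'^{-1}x|$, and write $|e|$ for the distance from the identity. Let $R_n$ be the supremum of $E\,d(\hat f_n)$ over $\mathscr C(a,C)$ and over all nonsingular $e_n$ with $|e_n|\le n^{-1/3}$.

THEOREM 4.1. *Fix $k\ge1$ and $a>0$, and let $C$ be sufficiently large. As $n\to\infty$, the ratio $R_n/\rho_n$ stays between two positive constants, where*

$$\rho_n=\begin{cases}n^{-1/3},&a>1,\\ n^{-1/3}(\log n)^{2/3},&a=1,\\ n^{-a/(a+2)},&a<1.\end{cases}$$

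*The lower bound remains true if $e_n$ is restricted to translations of length at most $n^{-3}$.*

At a known position the risk is $O(n^{-1/3})$ whatever the isopleths may be (Birgé, 1989). The loss for $a\le1$ is thus due entirely to the estimation of position.

PROOF. Put $m=\lceil1/\rho_n\rceil$. The letter $c$ denotes positive constants depending only on $k,a,C$, and $n$ is large. Note that $\int|f\circ e^{-1}-f|\le c|e|$.

*Upper bound.* We compare with a histogram, as in Birgé (1989). We then use chaining with brackets, as in Birgé and Massart (1993) and Han (2021).

Let $S=\mu(f>0)$ and $v_j=jS/m$. Let $\bar h$ equal $h(v_j)$ on $(v_{j-1},v_j]$, $1\le j\le m$, and zero beyond $S$. Then $\bar h\le h$ and $\int(h-\bar h)\le c/m$. The set $W=\{v>0;\,\hat h(v)<\bar h(v)\}$ has the form

$$W=\bigcup_{j=1}^m(w_j,v_j],\qquad v_{j-1}\le w_j\le v_j.\tag{4.3}$$

As $\bar h$ is nonincreasing, each component of $W$ begins at 0 or at a jump of $\hat h$. Hence (4.1) gives $\int(\bar h-\hat h)^+\le F(V\in W)-P_n(V\in W)$. It follows that

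$$d(\hat f_n)\le c/m+\sup_{A\in\mathscr W}[F(A)-F_n(A)],\tag{4.4}$$

where $\mathscr W$ consists of the sets $D\cap e\{V\in W\}$ with $|e|\le1$ and $W$ as in (4.3).

Let $\varepsilon=2^{-i}$, $i\ge0$. Rounding the $w_j$ to multiples of $\varepsilon S/m$ gives sets $W^-\subset W\subset W^+$ whose measures differ by at most $\varepsilon S$. Let $\delta=\exp\{-(m/\varepsilon)^{1/a}\}$, and let $Z$ be the union of the sets $\partial_\delta\{V\le v\}$ over the at most $3m$ endpoints $v$ of $W^\pm$. By (4.2), $\mu(Z)\le3C\varepsilon$. If $e_0$ is at distance less than $\delta$ from $e$, then

$$D\cap e_0(\{V\in W^-\}-Z)\ \subset\ D\cap e\{V\in W\}\ \subset\ D\cap e_0(\{V\in W^+\}\cup Z).$$

The motions with $|e|\le1$ have a $\delta$-net of size at most $c\delta^{-c}$. So $\mathscr W$ is covered by at most $\exp G_i$ brackets of $F$-measure at most $c2^{-i}$, where

$$G_i=c\{m(i+1)+(m2^i)^{1/a}\}.$$

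Choose $I$ with $m\le2^I<2m$, and let $A_i$ be the lower end of a bracket for $A$ at level $i$. Replacing $A$ by $A_I$ in (4.4) costs at most $c/m$. Write $1_{A_I}=1_{A_0}+\sum_{i=1}^I(1_{A_i}-1_{A_{i-1}})$. The $i$th term is bounded by 1, has variance at most $c2^{-i}$, and ranges over at most $\exp(2G_i)$ functions. Bernstein's inequality gives

$$\begin{aligned}E\,d(\hat f_n)&\le\frac cm+c\sum_{i=0}^I\Big\{\Big(\frac{2^{-i}G_i}n\Big)^{1/2}+\frac{G_i}n\Big\}\\&\le c\Big\{\frac1m+\Big(\frac mn\Big)^{1/2}+\frac{m^2+m^{2/a}}n+\Big(\frac{m^{1/a}}n\Big)^{1/2}\sum_{i=0}^I2^{i(1/a-1)/2}\Big\}.\end{aligned}$$

The last sum has order $1$, $\log m$ or $m^{(1/a-1)/2}$ in the three cases. With our choice of $m$, every term is $O(1/m)$.

*Lower bound for $a>1$.* Take concentric balls, $e_n=0$ and $h(v)=2(1-v)^+$. For $0<v<1$, $n^{1/3}\{\hat h(v)-h(v)\}$ has a nondegenerate limit law (Prakasa Rao, 1969). Fatou's lemma gives the bound.

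*Lower bound for $a\le1$.* We divide part of the space into blocks and let a separate stretch of the binary digits of $e_n$ act on each block. When $a=1$, equal gains are collected from many scales, as in the lower bounds of Dudley (1982) for empirical processes.

STEP 1: *The density.* Let $u(x)$ be the volume of a ball of radius $|x|$. For $1\le j\le m$ put $\alpha_j=(j-\frac12)/m$ and $I_j=((j-1)/m,\alpha_j)$. Let $h_0$ be continuous with $h_0(0)=2$, constant on each plateau $[\alpha_j,j/m]$, and of slope $-1$ elsewhere until it reaches zero, where it stays. Put $h=h_0/\int h_0$ and $f=h(u)$. Then $h\ge0.48$ on $[0,1]$. The support and Lipschitz constant of $f$ are bounded independently of $n$.

STEP 2: *The lattice.* We define *types* $(q,r)$ as follows.

- If $a<1$ there is one type: $q=m^{-2}$, and $r$ is the largest even integer not exceeding $nq$.
- If $a=1$ there is a type $q=2^{-i}/m$, $r=2^i$ for each integer $i$ with $n^{1/8}\le2^i\le n^{1/4}$.

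In both cases, with sums taken over the types,

$$n^{1/8}\le r\le nq,\qquad\sum q\le\frac1{2m},\qquad\sum\Big(\frac{qr}n\Big)^{1/2}\ge\frac c{m^2},\qquad\Big(\frac{\log n}{mn}\Big)^{1/2}=o(m^{-2}).\tag{4.5}$$

Starting at $\alpha_j$, lay end to end one left-open, right-closed interval of length $q$ for each type, in order of increasing $r$. The inverse images of these intervals under $u$ are spherical shells, which we call *blocks*. Let $T_j$ be the union of the blocks on the $j$th plateau. There are fewer than $n$ blocks in all. Number them $b=1,2,\dots$ in order of nondecreasing $r_b$, and put $J_0=0$ and $J_b=r_1+\dots+r_b$. For $a<1$ we have $J_b\le n/m\le m^{2/a}$, and for $a=1$ we have $J_b\le2mr_b$. Thus

$$q_b\le2J_b^{-a}.\tag{4.6}$$

Cut block $b$ into *cells* by intersecting it with the slabs $l2^{-J_b}\le x_1<(l+1)2^{-J_b}$, $l\in\mathbb Z$. Color each cell black or white, and let $K_j$ be the black part of $T_j$. Put $V=u$ outside the $T_j$, and

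$$V(x)=\begin{cases}\alpha_j+\mu(K_j\cap\{u\le u(x)\}),&x\in K_j,\\ \alpha_j+\mu(K_j)+\mu((T_j-K_j)\cap\{u\le u(x)\}),&x\in T_j-K_j.\end{cases}$$

So within $T_j$ the black points precede the white ones. We have $\mu(V\le v)=v$ and $f=h(V)$.

Every coloring satisfies (4.2). Indeed, $\{V\le v\}$ agrees with a ball outside at most one $T_j$. Inside that $T_j$, its black and white parts are each cut off by a sphere. Let $\kappa=\log_2(1/\delta)$. By (4.6), the blocks of $T_j$ with $J_b>\kappa/2$ form a single shell of volume at most $4(\kappa/2)^{-a}$. The other blocks number at most $\kappa$, and the hyperplanes cutting them belong to one grid of spacing at least $\delta^{1/2}$. Therefore $\mu(\partial_\delta\{V\le v\})$ is at most a constant, depending only on $k$ and $a$, times $\kappa^{-a}+\delta^{1/2}+\kappa\delta$. Hence $(V,f)\in\mathscr C(a,C)$ if $C$ is large.

STEP 3: *A likely event.* Color the cells by fair coins, independently of the sample. Let $n_b$ be the number of observations in block $b$. With probability tending to one, the following hold.

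(i) Uniformly over intervals $\Delta\subset[0,1]$ of length at most $1/m$, $F_n(u\in\Delta)-F(u\in\Delta)=o(m^{-2})$. Also $n_b\ge nq_b/4$ for all $b$.

(ii) The first coordinates of the observations are more than $n^{-3}$ apart. No observation is within $n^{-3}$ of the boundary of a block. For each $b$, no first coordinate is within $n^{-3}2^{-J_b}$ of $2^{-J_b}\mathbb Z$.

(iii) $F(K_j)\le F(T_j)/2+1/n$ for all $j$.

For (i), use (4.5) and Bernstein's inequality, with the endpoints of $\Delta$ rounded to multiples of $1/n$. A union bound shows that (ii) fails with probability $O(1/n)$. For (iii), use Chebyshev's inequality: each cell has probability at most $c2^{-n^{1/8}}$, which also bounds the variance of $F(K_j)$.

STEP 4: *The translation.* We choose vectors $t_1,t_2,\dots$ along the first axis, in turn. The candidates for $t_b$ are $l2^{-J_b}$, $0\le l<2^{r_b/2}$. The *score* of a candidate is the number of observations $X_i$ in block $b$ for which $X_i-t_1-\dots-t_b$ is a black point of that block. Take the first candidate of highest score, and put $e_n=\sum t_b$. This has finitely many values, so it is nonsingular. Since $|t_b|<2^{-J_{b-1}-r_b/2}$,

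$$\sum_{b'>b}|t_{b'}|<n^{-3}2^{-J_b}\qquad(b\ge0).\tag{4.7}$$

In particular $|e_n|<n^{-3}$.

Condition on a sample satisfying (i) and (ii), and on the colors of the blocks before $b$. These determine $t_1,\dots,t_{b-1}$. The observations in block $b$ remain in it under every candidate, and different pairs of an observation and a candidate lead to different cells. So the $2^{r_b/2}$ scores are independent binomial $(n_b,\frac12)$ variables.

Such a variable equals an integer $s\in[0,n_b]$ with probability at least $(n_b+1)^{-1}\exp\{-4(s-n_b/2)^2/n_b\}$. Since $r_b\le4n_b$, it is therefore at least

$$n_b/2+(n_br_b)^{1/2}/8\tag{4.8}$$

with probability at least $(n+1)^{-1}\exp(-r_b/4)$. The chance that no candidate reaches (4.8) is thus at most $\exp\{-\exp(0.09\,r_b)/(n+1)\}$. With probability tending to one, (4.8) is reached in every block.

The later choices do not undo the earlier ones. For $t_1+\dots+t_b$ is a multiple of $2^{-J_b}$, so by (ii) and (4.7) the remaining vectors move no observation of block $b$ out of the cell it has reached. Sum (4.8) over the blocks of $T_j$ and use (i), (iii) and (4.5). This gives

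$$P_n(K_j)\ge F(K_j)+cm^{-2},\qquad j=1,\dots,m.\tag{4.9}$$

By averaging, there is a fixed coloring for which (i) and (4.9) hold with probability at least $\frac12$.

STEP 5: *The error.* Work on this event and fix $j$. If $\hat h$ is constant on $I_j$, then $\int_{I_j}|\hat h-h|\ge cm^{-2}$, because $h$ is linear there with slope bounded away from zero.

Otherwise $\hat h$ jumps at some $w\in I_j$. Put $z=\alpha_j+\mu(K_j)$. The set $\{w<V\le z\}$ contains the disjoint union $\{w<u\le\alpha_j\}\cup K_j$ and has the same measure. By (i) and $|e_n|<n^{-3}$,

$$P_n(w<u\le\alpha_j)\ge F(w<u\le\alpha_j)-o(m^{-2}).$$

Now (4.1) and (4.9) give $\int_w^z(\hat h-h)\ge cm^{-2}$.

In either case $((j-1)/m,j/m]$ contributes at least $cm^{-2}$ to $\int|\hat h-h|$. Summing over $j$ gives $d(g_{P_n})\ge c/m$, and $d(\hat f_n)$ differs from $d(g_{P_n})$ by $O(n^{-3})$. □

**5. Examples.** The first three examples are in the plane.

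EXAMPLE 5.1. Islands. Let $B$ be the open unit disc. Let $A\subset B$ be a dense union of open discs, of total area less than $\varepsilon$ and finite total circumference. Let $\mathscr L$ consist of $\emptyset$, $A$, the plane, and all open or closed discs centered at 0 that contain $B$. Take $f$ smooth, compactly supported, radially nonincreasing and constant on $B$, with $F(B)>1-\varepsilon$.

This lattice is a Glivenko–Cantelli class, so at the true location the proof of Theorem 3.5 gives consistency. But $\overline{A-N}=\bar B$ for every null set $N$, whence $\beta>1-2\varepsilon$. An exponentially small change in any consistent location estimate can thus make $\hat f_n$ nearly singular to $f$. By Theorem 3.8, choosing the location by maximum likelihood also fails.

EXAMPLE 5.2. Lakes. Replace the member $A$ by $B-A$. Now every member has the same measure as its closure, so $\beta=0$. The mle is $L_1$ consistent for every consistent nonsingular estimate of position. Yet the boundary of $B-A$ has probability greater than $1-2\varepsilon$, whatever null set is deleted. So Corollary 3.6 covers lattices that Sager's theorem does not.

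EXAMPLE 5.3. A smooth unimodal density with Jordan isopleths. Let $\Gamma$ be a Jordan curve of positive area (Osgood, 1903). Map its inside conformally onto the unit disc, and its outside onto the outside of the unit circle with infinity fixed. Let $s(x)$ be the modulus of the image of $x$, with $s=1$ on $\Gamma$. Then $s$ is continuous, and its level curves other than $\Gamma$ are analytic.

Take smooth nonincreasing functions $\chi_j$, each falling strictly from 1 to 0 across a compact interval in $(0,1)\cup(1,\infty)$. Choose them so that the interiors of these intervals cover that set. Each $\chi_j(s)$ is smooth with compact support. For rapidly decreasing $\varepsilon_j>0$, suitably normalized, $f=\sum\varepsilon_j\chi_j(s)$ is a $C^\infty$ density and a strictly decreasing function of $s$.

Let $\mathscr L$ be the complete σ-lattice generated by the modal regions of $f$, so that the statistician knows the true isopleths up to location. The member $\{s<1\}$ shows that $\beta\ge F(\Gamma)>0$. Thus smoothness of the density, even with nested Jordan isopleths, cannot replace uniformity.

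EXAMPLE 5.4. Ellipsoids and fractal contours. For concentric ellipsoids of a given shape, the left side of (4.2) is $O(\delta)$. For dilations of a Koch snowflake about its center it is at most a constant times a positive power of $\delta$. Any nested family obeying such a power bound satisfies (4.2) with $a>1$. Sager's cube-root rate then holds in $L_1$, in each fixed dimension, for Lipschitz densities of bounded support and nonsingular estimates of location and orientation accurate to $n^{-1/3}$. We make no claim about the pointwise limit law that he also suggested.

## APPENDIX

PROOF OF LEMMA 3.1. Weak convergence is convergence in the Prokhorov metric. So for each $\delta>0$, eventually $Q_n(\bar A)\le F(A^\delta)+\delta$ for all $A$. It therefore suffices to show that if $A_j\in\mathscr A$, $\delta_j\to0$ and $F(A_j^{\delta_j}-A_j)\to\gamma$, then $\gamma\le2b$.

Pass to a subsequence along which $1_{A_j}$ converges weakly in $L_2(F)$ to some $\phi$ with $0\le\phi\le1$. By the Arzelà–Ascoli theorem, we may also suppose that $\min\{1,\operatorname{dist}(\cdot,A_j)\}$ converges pointwise. Let $K$ be the zero set of the limit. A point outside $K$ is eventually outside $A_j^{\delta_j}$. Hence

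$$\gamma\le F(K)-\int\phi\,dF\le F(K\cap\{\phi=0\})+F(0<\phi<1).$$

Fix $\varepsilon>0$. We bound each term on the right by $b+\varepsilon$.

Since $F(A_j\cap\{\phi=0\})\to0$, the union $U$ of a sparse subsequence satisfies $F(U\cap\{\phi=0\})<\varepsilon$. Also $U\in\mathscr A$ and $\bar U\supset K$. This bounds the first term.

For the second, let $\mathscr H$ be the weak closure of the indicators of members of $\mathscr A$. Multiplication by a fixed bounded function is weakly continuous. So $1_A\mathscr H\subset\mathscr H$ for $A\in\mathscr A$, and then $\mathscr H\mathscr H\subset\mathscr H$. In particular $\phi^p\in\mathscr H$ for all integers $p\ge1$.

Enumerate as $O_1,O_2,\dots$ the rational balls with $\int_{O_l}\phi\,dF>0$. For each $l$, a sufficiently large $p$ gives

$$\int_{O_l}\phi^p\,dF>0,\qquad\int_{\{\phi<1\}}\phi^p\,dF<\varepsilon2^{-l}.$$

These are weakly open conditions, so they also hold for the indicator of some $B_l\in\mathscr A$. The union $U'=\bigcup B_l$ meets every $O_l$. Its closure therefore contains $F$-almost all of $\{\phi>0\}$, while $F(U'\cap\{\phi<1\})<\varepsilon$. This bounds the second term. □

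PROOF OF LEMMA 3.2. By deleting null sets, we may take the $B_i$ to be Borel. Let $B$ be Borel, and let $T$ be a bounded Borel set with $0\in T^*$. Put $T_y=\{t\in T;\,y-t\in B\}$. We claim that $\mu(T_y)>0$ for almost every $y\in B^*$.

Let $Z$ be a bounded Borel subset of $B^*$ on which $\mu(T_y)=0$. The convolution $\psi(x)=\int_T1_Z(x+t)\,dt$ is continuous, and $\int_B\psi\,d\mu=\int_Z\mu(T_y)\,dy=0$. So $\psi$ vanishes on $B^*$, and hence on $Z$. Thus

$$0=\int_Z\psi\,d\mu=\int_T\mu\{x\in Z;\,x+t\in Z\}\,dt.$$

The last integrand is continuous in $t$, so it vanishes on $T^*$. Taking $t=0$ gives $\mu(Z)=0$, which proves the claim.

Applying the claim to each $T\cap\{|t|<1/j\}$ shows that $0\in(T_y)^*$ for almost every $y\in B^*$. Start with $T=\{|t|<\delta\}$ and apply this to $B_1,\dots,B_p$ in turn. By Fubini's theorem, for almost every point of $\prod B_i^*$ the suitable vectors $t$ form a set of positive measure. An independent sequence drawn uniformly from $\{|t|<\delta\}$ hits that set almost surely. By Fubini's theorem again, almost every such sequence has the required property. □

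PROOF OF LEMMA 3.3. Choose members $A_1,A_2,\dots$ dense in $\mathscr L$ for the pseudometric $\nu(A\,\Delta\,B)$. For any measurable $B$, the set $B-B^*$ is null. Let $N_0$ be a Borel null set containing $B-B^*$ for every $B=A_j^{[r]}$ with $r>0$ rational.

Given $L$ and $\eta$, choose a positive rational $r\le\eta/2$ and an index $j$ with $\nu(A_j\,\Delta\,L)\le r$. Then $L\subset A_j^{[r]}\subset L^{[\eta]}$. Hence $L-N_0\subset(A_j^{[r]})^*\subset(L^{[\eta]})^*$, and the last set is closed. □

*A singular estimate.* Nonsingularity cannot be dropped from Theorem 3.5. In Example 5.1, replace $A$ by $\{|x|<\frac12\}\cup Z$, where $Z$ is a dense $G_\delta$ subset of $B$ of measure zero. Taking $N=Z$ shows that $\beta=0$. By Baire's theorem, however, there are arbitrarily short translations carrying all the observations in $B$ into $Z$. One can be chosen measurably, by taking the first suitable rational ball at each stage of the usual nested construction. Then $P_n(A)\ge F_n(B)$, and (2.3) gives $\liminf d(\hat f_n)\ge F(B-A)>0$.
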